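\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\ca}{\mathsf a}
\newcommand{\cg}{\mathsf g}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\score}{score}

\title{\textbf{Trickle and Drought}\\[0.3em]
\Large The Error Rate That Local Breadth Requires\\ in Language Generation in the Limit}
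\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator can cover half of a language on average and still miss arbitrarily long stretches
of it. Kleinberg and Wei proved that such holes can be unavoidable for generators that
eventually stop making errors, and they determined the best lower Banach density
$b(K)\in[0,1/2]$ that these generators can guarantee at a target $K\subseteq\Z$. We determine
how many errors it takes to close the holes. First, errors at a vanishing rate gain nothing: in
every countable collection and at every target the optimum remains $b(K)$, even with
randomization. Second, any positive error rate raises the optimum to $1/2$, and a single
generator comes arbitrarily close at all targets, even under partial enumeration. Third, we
find the sharp trade-off for deterministic generators. As the error rate $\beta$ tends to $0$,
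the shortest window length at which a share above $p<1/2$ can be guaranteed is, in the worst
case,
\[
 (1+o(1))\,\frac{\log_2(1/\beta)}{1-h(p)},
\]
where $h$ is the binary entropy. Fourth, no deterministic generator attains $1/2$ on all
infinite unary regular languages, however often it errs. For local breadth the phase transition
thus lies in the \emph{rate} of errors, whereas for the coverage of unrecorded statements it is
known to lie in their \emph{count}.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A system that generates theorems or text should rarely produce something unwanted, and it
should not neglect whole regions of what is wanted. Language generation in the limit
\citep{km24} allows these two demands to be compared. Its original success criterion is
\emph{eventual validity}: only finitely many outputs may fall outside the unknown target.

A small relaxation of this criterion can have a large effect. \citet{li26} exhibit a family in
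which the examples reveal a fraction $\alpha$ of the target. Finitely many errors permit
coverage $\alpha/2$, while any unbounded allowance of errors, however slowly it grows, permits
$1-\alpha/2$. Errors at a vanishing rate also improve recall \citep{strauss26}, make it possible
to meet deadlines \citep{ganju26}, and enlarge the class of generable collections
\citep{pwz26}.

The coverage guarantees in these works are averages over prefixes of the target, and an average
can hide an empty region. \citet[Question~2.1]{kwbanach} therefore asked whether every
countable collection can be generated without \emph{sparse holes}, that is, with a fair share
of outputs in every long window of the target. For eventually valid generators they showed that
the answer is no, and they later found the exact optimum for each target \citep{kwlocal}. These
results leave open what happens when the generator may keep making errors. Can errors close the
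holes, and how many are needed?

We answer this question for languages on the line. The starting point is the argument of
\citet{li26}: an adversary races the generator inside a small language, and the transcript is
then read twice, with the errors charged to the small language and the coverage measured in a
larger one. We run this argument through a chain of languages and on many windows at once. It
shows that a trickle of errors leaves the holes in place, and it identifies the rate at which
they can be closed. We then construct a generator that matches this rate.

\subsection{The problem: local breadth under an error allowance}

An adversary lists distinct points of an unknown language $K\subseteq\Z$ from a known countable
collection. After each point the generator outputs a point that has not been listed. An output
outside $K$ is an \emph{error}. A \emph{window} is a finite run of consecutive points of $K$,
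and the \emph{lower Banach density} of the outputs is their worst share among long windows. The
generator must keep its limiting fraction of errors at most $\beta$, whichever language is the
target. We ask what density it can guarantee, and from what window length on.

\subsection{Contributions}

There are four results. The first two locate the phase transition, and the last two describe it
quantitatively.

\begin{enumerate}
\item \textbf{A vanishing rate buys no local breadth} (Theorem~\ref{thm:zero}). The optimum
$b(K)$ of \citet{kwlocal} also bounds every randomized generator whose expected number of errors
in $t$ rounds is $o(t)$. This holds for each collection and each target, almost surely, on an
enumeration fixed in advance.

\item \textbf{Any positive rate closes the holes} (Theorem~\ref{thm:positive},
Corollary~\ref{cor:dichotomy}). For all $\beta>0$ and $p<1/2$, every countable collection has a
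deterministic generator with error rate at most $\beta$ and lower Banach density above $p$ at
all targets. The enumeration may omit any part of the target, as long as it is infinite.
\begin{center}
\begin{tabular}{@{}lcl@{}}
\toprule
\textbf{errors in $t$ rounds} & \textbf{optimal density at $K$} & \textbf{source}\\
\midrule
$O(1)$ & $b(K)$, possibly $0$ & \citet{kwlocal}\\
$o(t)$ & $b(K)$ & Theorem~\ref{thm:zero}\\
$\beta t+o(t)$, any $\beta>0$ & $1/2$ (supremum) & Theorem~\ref{thm:positive}\\
\bottomrule
\end{tabular}
\end{center}

\item \textbf{The sharp trade-off} (Corollary~\ref{cor:price}). For a fixed target and
$\beta\to0$, a share above $p$ can be guaranteed in all but finitely many windows of length
$(1+o(1))\log_2(1/\beta)/(1-h(p))$. On the unary regular languages no deterministic generator
improves the leading constant. In particular, the longest hole that recurs has optimal length
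$(1+o(1))\log_2(1/\beta)$.

\item \textbf{The endpoint is not attained} (Corollary~\ref{cor:endpoint}). On the same
collection, a deterministic generator that always achieves the optimal prefix density $1/2$ can
be forced to lower Banach density $0$ at every target. No bound on its errors is assumed.
\end{enumerate}

\subsection{Technical overview}

\emph{Parallel races} give the impossibility results. A descending chain of candidates cuts each
window into layers. The adversary first steers the generator to a history after which its error
bound holds for each language of the chain, as long as the examples remain in that language. It
then races for the innermost layer of $T$ windows, then for the next layer, and so on. To enter
a layer ahead of the adversary, the generator must make an error for the language currently
being presented. That error affects one window. The adversary moves first in every layer of a
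constant fraction of the windows, so $o(T)$ errors cannot protect them all.

\emph{A potential with local guards} gives the generator. In most rounds it makes the safe move
recommended by an exponential potential. This keeps the number of unbalanced windows
exponentially small in their length, relative to the elapsed time. Local breadth allows only
finitely many bad windows, so the generator then guards the unbalanced ones: it answers each
further move there with a nearby point, at the risk of an error. Guarding a window of one
candidate may damage the windows of another. We arrange that such damage creates new guards
only for candidates of smaller index, which lets us bound the whole cascade. Damage in the
other direction is bounded inside each window directly.

\subsection{Related work}

\paragraph{Density and local breadth.}
Prefix density was introduced to this setting by \citet{kwdensity}. The optimal deterministic
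guarantee $1/2$ is due to \citet{kwpartial}; see also \citet{cai26}. For lower Banach density,
\citet{kwbanach} obtain $1/2$ under finite Cantor--Bendixson rank and construct a collection
that forces $0$. The closest work to ours is \citet{kwlocal}. The layers, the pairing score, the
obstruction trees and the value $b(K)$ are theirs, and we use their generator as a black box in
the case $\beta=0$ of Corollary~\ref{cor:dichotomy}. Their adversary relies on eventual validity
to confine the generator to the layer being presented. The generators considered here need not
stay confined.

\paragraph{Infinitely many errors.}
From \citet{li26} we take the race, the two readings of a transcript, and the sparse sweep that
collects unlisted points. \citet{strauss26} use similar exploration rounds. \citet{ganju26}
show that a vanishing rate raises timely density from $0$ to $1/2$ under superlinear deadlines;
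Theorem~\ref{thm:zero} rules out the analogous statement for local breadth. \citet{pwz26}
separate error rates using uncountable collections. Our separation occurs in countable ones.

\paragraph{Classical tools.}
Lemma~\ref{lem:lock} is the locking-sequence argument of \citet{blum75}. Our potential is the
balancing version of that of \citet{es73}; see \citet{beck08}. Setting endangered sets aside for
separate treatment is an idea from \citet{beck91}. The weights in Theorem~\ref{thm:holes} follow
the method of \citet{spencer94}, which turns the analysis of random play into an adversary
strategy.

\section{The Model}
\label{sec:model}

\subsection{Instances, generators, and errors}

A \emph{language} is an infinite subset of $\Z$. We fix the order
$0\prec1\prec-1\prec2\prec\cdots$ and a collection $\Hcal=\{L_1,L_2,\dots\}$, listed with
repetitions if it is finite. All candidates lie in a known \emph{ambient} language $F$, which
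may be $\Z$. A \emph{sample in $L$} is a finite sequence of distinct points of $L$. Logarithms
have base $2$.

\begin{definition}[Protocol]
An \emph{instance} is a target $K\in\Hcal$ together with an infinite sequence $w_1,w_2,\dots$ of
distinct points of $K$. The range $C$ of the sequence is the \emph{core}. If $C=K$, the instance
and the enumeration are called \emph{full}. In round $t$ a generator reads $w_1,\dots,w_t$ and
outputs a point $a_t\notin S_t=\{w_1,\dots,w_t\}$. Its output set is $O=\{a_t:t\ge1\}$. A
\emph{randomized} generator also reads a random seed, on which the instance does not depend.
\end{definition}

Generators need not be computable. Our impossibility results allow repeated outputs, and the
generator we construct never repeats one. A point is \emph{free} until it is enumerated or
output. It is \emph{lost} if it is enumerated while free. A lost point never belongs to $O$.

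\begin{definition}[Error rate]
For a sample $\rho$, let $e_L(\rho)$ be the number of rounds on input $\rho$ whose output is
outside $L$. On an instance we write $e_K(t)$ for $e_K(w_1,\dots,w_t)$. A deterministic
generator has \emph{rate at most $\beta$ on $\Hcal$} if $\limsup_t e_K(t)/t\le\beta$ on every
full instance.
\end{definition}

In the terminology of \citet{li26}, an error inside $F$ is a triviality and an error outside $F$
is a hallucination. We count both.

\subsection{Windows and local breadth}

A \emph{window} of $K$ is a nonempty intersection of $K$ with a finite interval. Its
\emph{length} is its cardinality.

\begin{definition}[Density and resolution]
The \emph{lower Banach density} of a run is
\[
 \delta(O,K)=\lim_{n\to\infty}\ \inf_{|W|\ge n}\frac{|O\cap W|}{|W|},
\]
where $W$ ranges over the windows of $K$. For $0\le p<1/2$, the \emph{$p$-resolution} of the run
is the least $m$ such that all but finitely many windows of length $m$ contain more than $pm$
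points of $O$. It is $\infty$ if there is no such $m$.
\end{definition}

If the $p$-resolution is $m<\infty$, cutting long windows into pieces of length $m$ gives
$\delta(O,K)\ge(\lfloor pm\rfloor+1)/m>p$. The \emph{prefix density} $\underline d(O,K)$ is the
lower limit of the share of $O$ among the first $N$ points of $K$ under $\prec$. These prefixes
are windows, so $\delta(O,K)\le\underline d(O,K)$. With $0\log0=0$, we put
\[
 D(p)=1-h(p)=p\log(2p)+(1-p)\log(2(1-p)).
\]

\subsection{The benchmark under eventual validity}

The following notions are from \citet{kwlocal}. A chain
$\mathbf K=(K=K_0\supsetneq\dots\supsetneq K_r)$ of candidates has \emph{layers}
$Y_j=K_j\setminus K_{j+1}$, where $K_{r+1}=\emptyset$. For windows $W$ of $K$, set
\[
 \score(\mathbf K,W)=\frac1{|W|}\sum_{j=0}^r\Big\lfloor\frac{|W\cap Y_j|}2\Big\rfloor,
 \qquad
 c_n(\mathbf K)=\lim_{R\to\infty}\ \inf_{\substack{|W|\ge n\\ W\cap[-R,R]=\emptyset}}
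 \score(\mathbf K,W).
\]
An \emph{obstruction tree} at $K$ is a tree of strictly descending candidates with root $K$ and
no infinite branch, in which every finite subset of a non-leaf language is contained in one of
its children. Define
\[
 b_n(K)=\inf_{\text{obstruction trees at }K}\ \ \sup_{\text{root-to-leaf chains }\mathbf K}
 c_n(\mathbf K),\qquad b(K)=\lim_{n\to\infty}b_n(K).
\]

\begin{fact}[{\citealp[Theorem~1.5]{kwlocal}}]\label{fact:kw}
Every countable collection has a generator that, on every full instance, makes finitely many
errors and achieves $\delta(O,K)\ge b(K)$. No generator that makes finitely many errors on all
full instances guarantees more at any target.
\end{fact}

They also show that $b(K)$ can take any value in $[0,1/2]$.

\section{Main Results}
\label{sec:results}

We treat the rates $\beta=0$ and $\beta>0$ in turn and then combine them.

\subsection{A vanishing rate buys no local breadth}

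\begin{theorem}[Vanishing rate]\label{thm:zero}
Let $\Hcal$ be countable, and let a randomized generator satisfy $\E\,e_K(t)=o(t)$ on every full
instance. Then every $K\in\Hcal$ has a full enumeration on which $\delta(O,K)\le b(K)$ almost
surely.
\end{theorem}

By bounded convergence, the theorem also applies when $e_K(t)=o(t)$ almost surely.

\begin{proof}[Proof sketch]
Descend an obstruction tree, fixing at each language a history after which the expected error
rate stays below $\varepsilon$. The resulting chain has infinitely many windows of bounded
length whose score is at most about $b(K)$. Take $T$ of them and present their layers from the
inside out, drawing windows and orders at random. The adversary wins at least half of every
layer in $\Omega(T)$ windows, less those spoiled by errors. The implied constant depends only on
the window length, so $\varepsilon$ can be chosen before the chain is known. The full proof is
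in Appendix~\ref{app:zero}.
\end{proof}

\subsection{Any positive rate closes the holes}

\begin{theorem}[Positive rate]\label{thm:positive}
For every $p\in[0,1/2)$ and $\eta>0$ there is a constant $\kappa$ such that the following holds
for every $\beta\in(0,1)$ and every countable collection. There are integers
\[
 \lambda_z\le(1+\eta)\frac{\log(1/\beta)}{D(p)}+\kappa z^6\qquad(z\ge1)
\]
and a deterministic generator, with distinct outputs in $F$, such that on every instance with
target $K=L_z$, full or not:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $e_K(t)\le\beta t+5\sqrt t+t_0$ for all $t$, where $t_0$ depends on the instance;
\item all but finitely many windows of $K$ of length $\lambda_z$ contain more than $p\lambda_z$
outputs. In particular, $\delta(O,K)>p$.
\end{enumerate}
\end{theorem}

Since the outputs stay in $F$, all the errors are trivia in the sense of \citet{li26}.

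\begin{proof}[Proof sketch]
Fix $q$ slightly above $p$. Cut each candidate into short cells, and monitor runs of consecutive
cells with $m$ points in total. Such a run raises an alarm when the adversary leads in it by
$(1-2q)m$. By then its potential has grown by a factor $2^{mD(q)}$, while the total potential
grows only linearly in time. Alarms are therefore rare. Cells affected by an alarm, or by guards
of candidates with larger index, become guarded. Apart from a sparse sweep, only moves in
guarded cells can eventually cause errors. The full proof is in Appendix~\ref{app:positive}.
\end{proof}

\subsection{The rate phase transition}

Let $c^*(K,\beta)$ be the supremum, over deterministic generators of rate at most $\beta$ on
$\Hcal$, of the infimum of $\delta(O,K)$ over the full enumerations of $K$.

\begin{corollary}[The rate dichotomy]\label{cor:dichotomy}
For every countable collection and every target $K$,
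\[
 c^*(K,\beta)=\begin{cases} b(K),&\beta=0,\\ 1/2,&0<\beta\le1.\end{cases}
\]
\end{corollary}

\begin{proof}
The first case follows from Fact~\ref{fact:kw} and Theorem~\ref{thm:zero}. In the second,
Theorem~\ref{thm:positive} gives the lower bound. For the upper bound, at stage $n$ the
adversary picks a window of $n$ free points and enumerates free points of it until none remain.
It then enumerates the $\prec$-least point of $K$ not yet listed. This enumeration is full, and
at least half of each chosen window is lost.
\end{proof}

\section{Case Study: The Sharp Trade-off on Unary Regular Languages}
\label{sec:case}

Let $\Reg$ consist of the infinite, ultimately periodic subsets of $\N$. These are the infinite
regular languages over one letter. For $K=\{x_1<x_2<\cdots\}\in\Reg$ and $1\le j\le m$, the set
\begin{equation}\label{eq:columns}
 P_j=\{x_{bm+i}: b\ge0,\ 1\le i\le j\}
\end{equation}
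belongs to $\Reg$, as does its union with any finite subset of $K$. Starting from $K=P_m$, pass
successively to $P_{m-1},\dots,P_1$, each time adding an arbitrary finite subset of the parent.
This is an obstruction tree in which every root-to-leaf chain has $c_m=0$. Hence $b(K)=0$ for
every $K\in\Reg$, and the optimum jumps from $0$ to $1/2$. The next theorem shows how the holes
grow as $\beta$ decreases.

\begin{theorem}[Forced holes]\label{thm:holes}
Let $\beta\in[0,1)$, and suppose that a deterministic generator satisfies one of the following:
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3.2em]
\item it has rate at most $\beta$ on $\Reg$;
\item it achieves $\underline d(O,K)\ge(1-\beta)/2$ on every full instance of $\Reg$.
\end{enumerate}
Then every $K\in\Reg$ has a full enumeration with this property: for all integers $m\ge1$ and
$r\ge0$ satisfying
\begin{equation}\label{eq:threshold}
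 \beta m^2<\Pr[\Bin(m,\tfrac12)\le r],
\end{equation}
infinitely many windows of $K$ of length $m$ contain at most $r$ outputs.
\end{theorem}

\begin{proof}[Proof sketch]
Arrange $T$ blocks of $m$ points as the rows of a table, and race for the columns in order.
Weight a row by the probability that fair coin tosses would complete it with at most $r$
outputs. A greedy adversary keeps the total weight from decreasing, except when the generator
enters a later column. Either hypothesis limits these moves to about $\beta m^2T$ in all. The
full proof is in Appendix~\ref{app:holes}.
\end{proof}

Let $m_p^*(K,\beta)$ be the smallest bound on the $p$-resolution that a deterministic generator
of rate at most $\beta$ on $\Hcal$ can guarantee over all full enumerations of $K$.

\begin{corollary}[The sharp trade-off]\label{cor:price}
Fix $p\in[0,1/2)$, a countable collection and a target $K$. As $\beta\to0$,
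\[
 m_p^*(K,\beta)\le(1+o(1))\frac{\log(1/\beta)}{1-h(p)}.
\]
For the collection $\Reg$, equality holds at every target.
\end{corollary}

\begin{proof}
The inequality follows from Theorem~\ref{thm:positive}, since $\kappa$ does not depend on
$\beta$ and $\eta$ is arbitrary. For the converse, fix $\eta\in(0,1)$. Stirling's formula gives
$2^{-m}\binom m{\lfloor pm\rfloor}=2^{-mD(p)+o(m)}$. So there is $c>0$ with
\[
 m^{-2}\Pr[\Bin(m,\tfrac12)\le\lfloor pm\rfloor]\ge c\,2^{-(1+\eta)mD(p)}\qquad(m\ge1).
\]
If $m\le(1-\eta)\log(1/\beta)/D(p)$, the right side is at least $c\beta^{1-\eta^2}$, which
exceeds $\beta$ when $\beta$ is small. Theorem~\ref{thm:holes} then excludes all these values of
$m$ on one enumeration.
\end{proof}

\begin{corollary}[The endpoint]\label{cor:endpoint}
If a deterministic generator achieves $\underline d(O,K)\ge1/2$ on every full instance of
$\Reg$, then every $K\in\Reg$ has a full enumeration on which $\delta(O,K)=0$. Consequently no
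deterministic generator achieves $\delta(O,K)\ge1/2$ on every full instance of $\Reg$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:holes} under (H2), with $\beta=0$, $r=0$ and all $m$. The second claim
follows from the first because $\delta\le\underline d$.
\end{proof}

\section{Discussion}

\paragraph{What the results mean for a designer.}
A point that the adversary never lists stays available forever, so an arbitrarily slow sweep
collects it. This is why the count of errors decides the dichotomy of \citet{li26}. A window
under attack stays available only until the adversary has used it up, and the adversary can
attack a number of windows proportional to the elapsed time. Protecting them can therefore
require a positive rate. The rate is small, however: it decays exponentially with the length of
the windows to be protected.

\paragraph{Open problems.}
\begin{enumerate}
\item \emph{Randomized resolution.} Theorem~\ref{thm:zero} covers randomized generators, but
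Theorem~\ref{thm:holes} does not. Can randomization shorten the holes at a positive rate, against
enumerations fixed in advance?
\item \emph{Higher dimensions.} Does a positive rate give filtered density $1/2-\varepsilon$, in
the sense of \citet{kwlocal}, for every countable collection in $\Z^d$? Our proof uses the fact
that at most two cells of a candidate cross the boundary of a window.
\item \emph{The index.} We have not optimized the term $\kappa z^6$. What is the correct
dependence on $z$?
\end{enumerate}

\paragraph{Limitation.}
Our results concern dimension one and are information-theoretic. The number of exceptional
windows in Theorem~\ref{thm:positive} depends on the enumeration. The constant in
Corollary~\ref{cor:price} is sharp in the worst case over collections, and particular
collections can be much easier.

\appendix

\section{Deferred Proofs}

\subsection{Locking a limiting guarantee}

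Both impossibility proofs begin by turning a guarantee in the limit into a guarantee on all
finite continuations of one sample.

\begin{lemma}[Locking]\label{lem:lock}
Let $L$ be a language and let $\mathcal B_1,\mathcal B_2,\dots$ be sets of samples. Suppose that
no full enumeration of $L$ has, for every $n$, a prefix in $\mathcal B_n$. Then for every sample
$\sigma$ in $L$ there are an extension $\tau$ of $\sigma$ in $L$ and an index $n$ such that no
extension of $\tau$ in $L$ belongs to $\mathcal B_n$.
\end{lemma}

\begin{proof}
Suppose not. Start from $\sigma$. For $n=1,2,\dots$, extend the current sample within $L$ to a
member of $\mathcal B_n$, and append the $\prec$-least point of $L$ not yet listed. The limit is
a full enumeration of $L$ with a prefix in every $\mathcal B_n$.
\end{proof}

We use two special cases. In each, we say that $\tau$ \emph{locks} $L$.

\begin{enumerate}[label=\textup{(L\arabic*)},leftmargin=3.2em]
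\item Suppose that $\limsup_t\E\,e_L(t)/t<\varepsilon$ on every full enumeration of $L$. Then
every sample in $L$ has an extension $\tau$ in $L$ such that
$\E\,e_L(\rho)\le\varepsilon|\rho|$ for all extensions $\rho$ of $\tau$ in $L$. To see this, take
$\mathcal B_n=\{\rho:|\rho|\ge n,\ \E\,e_L(\rho)>\varepsilon|\rho|\}$, and lengthen $\tau$ to at
least $n$ entries.

\item Suppose that a deterministic generator has $\underline d(O,L)>(1-\varepsilon)/2$ on every
full enumeration of $L$. Then every sample in $L$ has an extension $\tau$ in $L$ and a threshold
$n$ such that, on every extension of $\tau$ in $L$ and for all $N\ge n$, at most
$(1+\varepsilon)N/2$ of the first $N$ points of $L$ are lost. Here $\mathcal B_n$ consists of
the samples violating this bound for some $N\ge n$. A prefix in every $\mathcal B_n$ would give
$\underline d(O,L)\le(1-\varepsilon)/2$.
\end{enumerate}

\subsection{Vanishing rate (Theorem~\ref{thm:zero})}
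\label{app:zero}

The adversary cannot see the outputs of a randomized generator, so it cannot race directly. It
guesses the racing order instead.

\begin{lemma}[Parallel race]\label{lem:race}
For every $m\ge1$ and $\xi\in(0,1)$ there is $\varepsilon=\varepsilon(m,\xi)>0$ with the
following property. Fix a randomized generator, a chain
$\mathbf K=(K_0\supsetneq\dots\supsetneq K_r)$, and a sample $\sigma$ in $K_r$. Suppose that
\begin{equation}\label{eq:locked}
 \E\,e_{K_j}(\rho)\le\varepsilon|\rho|
 \quad\text{for every $j$ and every extension $\rho$ of $\sigma$ in $K_j$.}
\end{equation}
Let $\Wcal$ be an infinite family of windows of $K_0$ of length at most $m$. Then $\sigma$ has an
extension in $K_0$ on which, with probability at least $1-\xi$, some $W\in\Wcal$ loses at least
half of $W\cap Y_j$ for every layer $Y_j$.
\end{lemma}

\begin{proof}
Define
\[
 \gamma_0=\tfrac12,\qquad \gamma_i=\frac{\gamma_{i-1}^2}{24\,m\cdot m!},\qquad
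 \varepsilon=\frac{\xi\gamma_m}{4m^2}.
\]
Each point lies in finitely many windows of length at most $m$, and there are finitely many
profiles $(|W\cap Y_j|)_{j\le r}$. So $\Wcal$ contains infinitely many pairwise disjoint windows
that avoid $\sigma$ and have the same profile. Let $j_1>\dots>j_d$ index the layers they meet,
so that $d\le m$. Select $T$ of these windows, where $T\ge2|\sigma|$ is large.

\medskip\noindent\textbf{The random extension.}
There are $d$ phases, and phase $i$ consists of $N_i=\lfloor\gamma_{i-1}T/(4m)\rfloor$ trials.
In a trial, draw one of the $T$ windows $W$ uniformly, and draw a uniform ordering of
$W\cap Y_{j_i}$. Enumerate this set in that order, unless $W$ was already drawn in this phase,
in which case do nothing. The trials use independent randomness, independent also of the seed.
The resulting sample has length at most $|\sigma|+mT\le2mT$. Through the end of phase $i$ it
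lies in $K_{j_i}$.

Call a selected window \emph{$i$-good} if, at the end of phase $i$, it has lost at least half of
its points in each of $Y_{j_1},\dots,Y_{j_i}$, and all its points in the other layers are free.
At the end of $\sigma$, at least $T-|\sigma|\ge\gamma_0T$ windows are $0$-good.

\medskip\noindent\textbf{Successful trials.}
Condition on the seed and on the earlier phases, and suppose that at least $\gamma_{i-1}T$
windows are $(i-1)$-good. Say that a window has been \emph{touched} if it has been drawn, or has
received an output, during phase $i$. A trial touches at most $m+1$ windows, so at most
$2mN_i\le\gamma_{i-1}T/2$ are touched in the phase. Each trial therefore draws an untouched
$(i-1)$-good window $W$ with conditional probability at least $\gamma_{i-1}/2$.

In that event all of $W\cap Y_{j_i}$ is free. The seed and the history determine a \emph{racing
order} of this set: list its least free point as long as it has one, and then list the rest in
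increasing order. The adversary moves first, so in this order at least half of the set is lost.
The racing order is drawn with probability at least $1/m!$. If both draws come out this way,
call the trial \emph{successful}.

Successful trials involve distinct windows. Their number stochastically dominates
$\Bin(N_i,\gamma_{i-1}/(2\,m!))$, whose mean is $3\gamma_iT-O(1)$. So there are at least
$2\gamma_iT$ successes, except with a probability that tends to $0$ as $T\to\infty$, uniformly
in the conditioning.

\medskip\noindent\textbf{Errors.}
The window of a successful trial is $i$-good unless, during phase $i$, the generator outputs one
of its points in $Y_{j_{i+1}}\cup\dots\cup Y_{j_d}$. Such a point lies outside $K_{j_i}$. Apply
\eqref{eq:locked} to each outcome of the adversary's draws and average. The unconditional
expected number of such outputs is at most $2\varepsilon mT$. By Markov's inequality, it exceeds
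$\gamma_iT$ with probability at most $2\varepsilon m/\gamma_i\le\xi/(2m)$.

By a union bound over the phases, with probability at least $1-\xi/2-o(1)$ there are at least
$\gamma_iT$ $i$-good windows for every $i\le d$. For large $T$, a $d$-good window thus exists
with probability at least $1-\xi$. Some fixed outcome of the adversary's draws achieves this
probability over the seed alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
We construct the enumeration in stages, starting from the empty sample. At stage $n$, let
$\varepsilon=\varepsilon(2n,2^{-n})$, and choose an obstruction tree at $K$ whose root-to-leaf
chains all satisfy $c_n\le b_n(K)+1/n$.

Use (L1) with this $\varepsilon$ to extend the current sample so that it locks the root. If the
current vertex is not a leaf, move to a child containing the sample, and extend the sample
within that child so as to lock it. Repeat. The tree has no infinite branch, so we reach a leaf.
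We obtain a chain $\mathbf K$ and a sample $\sigma$ in its last language. This sample extends
all the locks, so it satisfies \eqref{eq:locked}.

By the definition of $c_n$, there are windows arbitrarily far from the origin with length at
least $n$ and score at most $b_n(K)+2/n$. Cut each into consecutive windows with lengths in
$[n,2n)$. Since $\lfloor x/2\rfloor+\lfloor y/2\rfloor\le\lfloor(x+y)/2\rfloor$, some piece has
score at most that of the whole. Hence the family $\Wcal$ of windows with length in $[n,2n)$ and
score at most $b_n(K)+2/n$ is infinite.

Extend $\sigma$ by Lemma~\ref{lem:race}. Lost points are never output. So with probability at
least $1-2^{-n}$ there is a window $W$ of length at least $n$ such that, however the enumeration
continues,
\begin{equation}\label{eq:stage}
 \frac{|O\cap W|}{|W|}\le\score(\mathbf K,W)\le b_n(K)+\frac2n.
\end{equation}
End the stage by appending the $\prec$-least point of $K$ not yet listed.

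The limit is a full enumeration of $K$ that does not depend on the seed. By the Borel--Cantelli
lemma, almost surely a window satisfying \eqref{eq:stage} exists for all large $n$. Therefore
$\delta(O,K)\le b(K)$ almost surely.
\end{proof}

\subsection{Positive rate (Theorem~\ref{thm:positive})}
\label{app:positive}

\paragraph{Parameters.}
By continuity of $D$, we can choose $q\in(p,1/2)$, then $c\in(0,D(q))$, and then a positive
integer $k$, all depending only on $p$ and $\eta$, such that
\begin{equation}\label{eq:params}
 \frac{1+1/k}{c}\le\frac{1+\eta}{D(p)},\qquad q-p>\frac7k,\qquad
 x\,2^{2x^{2/3}}\le2^{(D(q)-c)x}\quad\text{for all }x\ge k^3.
\end{equation}
Put $\mu=1-2q$ and $M=\log(1/\beta)/c$. For $i\ge1$ define
\[
 k_i=ki^2,\qquad s_i=\lceil M/k_i^2\rceil+k_i,\qquad \ell_i=k_is_i,\qquad m_i=k_i\ell_i,\qquad
 \lambda_i=m_i+\ell_i.
\]
Then $M+k_i^3\le m_i\le M+2k_i^3$. This gives the stated bound on $\lambda_z$ with
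$\kappa=4k^3$. We also have
\begin{equation}\label{eq:sizes}
 m_i\le2m_z\ \ (i\le z),\qquad s_i\ge k_i,\qquad \sum_{i\ge1}\frac1{k_i}\le\frac2k.
\end{equation}
Define the weights
\[
 u_i=m_i\prod_{j<i}(1+k_j),\qquad v_i=u_i\,2^{-m_iD(q)}.
\]
Since $i\le k_i$ and $2k_i\le2^{k_i}$,
\[
 2^i\cdot2k_iu_i\le m_i\,2^i(2k_i)^i\le m_i\,2^{2k_i^2}\le m_i\,2^{2m_i^{2/3}}.
\]
By \eqref{eq:params}, it follows that $2k_iv_i\le2^{-i}2^{-cm_i}\le2^{-i}\beta$. Thus
\begin{equation}\label{eq:injection}
 \sum_{i\ge1}2k_iv_i\le\beta.
\end{equation}
Finally, let $B(n)=\sum_{i\le n}k_iv_i2^{m_i}$, and let $n(t)$ be the largest integer $n\ge0$
with $n(1+B(n))\le\sqrt t$. The function $n(t)$ is nondecreasing and unbounded.

\paragraph{Consistent candidates.}
As in \citet{kwpartial}, we use intersections of consistent candidates. Put
\[
 J_t=\{i\le n(t):S_t\subseteq L_i\},\qquad
 I_{t,j}=F\cap\bigcap_{i\in J_t,\ i\le j}L_i\quad(0\le j\le n(t)).
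\]
Let $I_t$ be the last infinite set in the descending sequence $I_{t,0},\dots,I_{t,n(t)}$. It
contains $S_t$ and depends only on $J_t$. The \emph{depth} of a point $y\in F$ in round $t$ is
the largest $j$ with $y\in I_{t,j}$. An index enters $J_t$ at most once and leaves it at most
once, so $J_t$ changes at most $2n(t)$ times through round $t$.

\paragraph{Cells and tests.}
Partition each $L_i$ into windows of length $\ell_i$, called \emph{$i$-cells}. An
\emph{$i$-test} is a union of $k_i$ consecutive $i$-cells, and so has length $m_i$. A point lies
in at most $k_i$ $i$-tests. Cells and tests with different indices are different objects, even
if they are equal as sets.

Each test $W$ has two counters $\ca(W)$ and $\cg(W)$, initially $0$. A test may become
\emph{alarmed} and a cell may become \emph{guarded}. Both changes are permanent, and initially
none has occurred. A test is \emph{live} if $\ca(W)\ge1$ and it is not alarmed. For an $i$-test
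$W$ and a point $y$, set
\[
 \phi(W)=v_i(1+\mu)^{\ca(W)}(1-\mu)^{\cg(W)},\qquad
 \psi(y)=\sum_{\text{live }W\ni y}\phi(W).
\]

\paragraph{The generator.}
Round $t$ is a \emph{guard round} if $w_t$ is lost and lies in a guarded $i$-cell for some
$i\in J_t$. The least such $i$ is the \emph{level} of the round. All other rounds are
\emph{ordinary}.

In a guard round of level $i$, output a free point of greatest depth in the $i$-cell containing
$w_t$. If this cell has no free point, output a free point of $I_t$. No counter changes.

In an ordinary round, perform two steps.
\begin{enumerate}[label=\textup{Step \arabic*.},leftmargin=4.2em]
\item If $w_t$ is lost, add $1$ to $\ca(W)$ for every unalarmed $i$-test $W\ni w_t$ with
$i\le n(t)$. Alarm those that now satisfy $\ca(W)-\cg(W)\ge\mu m_i$.
\item If fewer than $n(t)$ sweeps have occurred, make a \emph{sweep}: output the $\prec$-least
free point of $F$. Otherwise output a free point $a_t\in I_t$ that maximizes $\psi$, and add $1$
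to $\cg(W)$ for every live test $W\ni a_t$.
\end{enumerate}
At the end of every round, guard each $i$-cell $Q$ that satisfies one of the following:
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=4.2em]
\item $Q$ is part of an alarmed $i$-test and contains at least $s_i$ lost points;
\item at least $s_i$ points of $Q$ were lost in guard rounds of level greater than $i$.
\end{enumerate}
All ties are broken by $\prec$. The maximum in Step 2 exists because $I_t$ is infinite and only
finitely many tests are live. Every output is a free point of $F$. Note that every guarded
$i$-cell contains at least $s_i$ lost points.

\begin{lemma}[Alarms are rare]\label{lem:alarms}
If $A_i(t)$ is the number of $i$-tests alarmed through round $t$, then
\[
 \sum_i u_iA_i(t)\le\beta t+4\sqrt t.
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the sum of $\phi(W)$ over all tests with $\ca(W)\ge1$, including the alarmed ones,
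whose counters no longer change. Initially $\Phi=0$, and guard rounds do not affect it.

In Step 1 of an ordinary round $s$, the tests that were already live add at most
$\mu\psi(w_s)$ to $\Phi$. Each $i$-test counted for the first time adds $(1+\mu)v_i\le2v_i$, so
these tests add at most $\beta$ in total, by \eqref{eq:injection}. Step 2 leaves $\Phi$ unchanged
in a sweep, and otherwise lowers it by exactly $\mu\psi(a_s)$. In each case $\psi$ is evaluated
just before the step.

Call an ordinary round $s$ \emph{regular} if there is an earlier ordinary round, and the latest
such round $s'$ is not a sweep and has $J_{s'}=J_s$. Suppose that $s$ is regular and $w_s$ is
lost. Then $w_s\in I_s=I_{s'}$, and $w_s$ was free in Step 2 of round $s'$. At that moment,
therefore, $\psi(w_s)\le\psi(a_{s'})$. The value $\psi(w_s)$ does not increase between that
moment and the start of round $s$. So the increase in Step 1 of round $s$ is at most $\beta$
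plus the decrease in Step 2 of round $s'$. If $w_s$ is not lost, there is no increase. Distinct
rounds $s$ have distinct predecessors $s'$.

Through round $t$ there are at most $n(t)$ sweeps, and hence at most $1+3n(t)$ ordinary rounds
that are not regular. An $i$-test always has $\phi(W)\le v_i2^{m_i}$, so each of these rounds
adds at most $B(n(t))$. As $B(0)=0$, after round $t$ we have
\[
 \Phi\le\beta t+4n(t)B(n(t))\le\beta t+4\sqrt t.
\]

It remains to bound the potential of an alarmed $i$-test. Its counters satisfy
$\ca-\cg\ge\mu m_i$. They also satisfy $\ca+\cg\le m_i$, since they count distinct points of the
test. Hence
\[
 \frac{\phi}{v_i}=(1-\mu^2)^{(\ca+\cg)/2}\Big(\frac{1+\mu}{1-\mu}\Big)^{(\ca-\cg)/2}
 \ge(1+\mu)^{(1+\mu)m_i/2}(1-\mu)^{(1-\mu)m_i/2}=2^{m_iD(q)}.
\]
Each alarmed $i$-test thus contributes at least $u_i$ to $\Phi$.
\end{proof}

\begin{lemma}[The cascade of guards]\label{lem:cascade}
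There are at most $\beta t+4\sqrt t$ guard rounds through round $t$.
\end{lemma}

\begin{proof}
Let $R_i$ be the number of guard rounds of level at least $i$ through round $t$. Rule (G1)
guards at most $k_iA_i(t)$ $i$-cells. The $i$-cells are disjoint, so rule (G2) guards at most
$R_{i+1}/s_i$ of them. A guarded $i$-cell causes at most $\ell_i$ rounds of level $i$. Therefore
\[
 R_i\le R_{i+1}+\ell_i\Big(k_iA_i(t)+\frac{R_{i+1}}{s_i}\Big)=m_iA_i(t)+(1+k_i)R_{i+1}.
\]
Since $R_{n(t)+1}=0$, unrolling this recursion gives $R_1\le\sum_iu_iA_i(t)$. Now apply
Lemma~\ref{lem:alarms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Fix an instance with target $K=L_z$ and core $C$. Choose $t_0$ such that $n(t_0)\ge z$ and such
that $S_{t_0}\not\subseteq L_i$ for every $i\le z$ with $C\not\subseteq L_i$. For $t\ge t_0$ we
have $z\in J_t$, and $I_{t,z}$ is a fixed set $P$ with
\[
 C\subseteq P\subseteq K.
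\]
In particular $P$ is infinite, so $I_t\subseteq P$.

\medskip\noindent\textbf{(a).}
From round $t_0$ on, only guard rounds and sweeps can produce errors. Lemma~\ref{lem:cascade}
bounds the former, and there are at most $n(t)\le\sqrt t$ of the latter.

\medskip\noindent\textbf{(b).}
Since $\beta<1$, Lemma~\ref{lem:cascade} shows that there are infinitely many ordinary rounds.
Since $n(t)$ is unbounded, there are infinitely many sweeps. A point of $F$ has finitely many
predecessors under $\prec$, so it cannot remain free forever. Every point of $K$ is thus either
lost or output, and not both.

Let $W$ be a $z$-test that is entirely free at the start of round $t_0$. This excludes finitely
many $z$-tests. Write $m=m_z$, and let $\Lambda$ be the set of points of $W$ that are eventually
lost. We bound $|\Lambda|-|O\cap W|$ by dividing the rounds into four classes. In each class we
bound the \emph{deficit}: the number of points of $W$ lost in those rounds, minus the number
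output in those rounds.

\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Ordinary rounds up to and including the alarm of $W$}, or all ordinary rounds if $W$
is never alarmed. The losses equal the final value of $\ca(W)$, and the outputs number at least
the final value of $\cg(W)$. By the alarm rule, the deficit is at most $\mu m+1$.

\item \emph{Ordinary rounds after the alarm of $W$.} Once a $z$-cell of $W$ has lost $s_z$ points
in these rounds, it is guarded by (G1). As $z\in J_t$, all its later losses occur in guard
rounds. The deficit is at most $k_zs_z=\ell_z\le m/k$.

\item \emph{Guard rounds of level greater than $z$.} Once a $z$-cell of $W$ has lost $s_z$ points
in these rounds, it is guarded by (G2). All its later losses occur at levels at most $z$. The
deficit is again at most $m/k$.

\item \emph{Guard rounds of level $i\le z$.} Fix $i$, and let $\overline W$ be the smallest
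integer interval containing $W$, so that $K\cap\overline W=W$. At most two $i$-cells meet
$\overline W$ without being contained in it. They account for at most $2\ell_i$ losses.

Now consider the $i$-cells $Q\subseteq\overline W$ that are ever guarded. Each contains at least
$s_i$ lost points. These lie in $K\cap\overline W=W$, so there are at most $m/s_i$ such cells.
Take a round of level $i$ with $w_t\in Q$. If $Q\cap P$ still has a free point after $w_t$ is
enumerated, the output has depth at least $z$. It then lies in $Q\cap P\subseteq W$ and cancels
the loss. Otherwise no further point of $Q$ can ever be lost, because $C\subseteq P$. So each
such $Q$ contributes at most $1$ to the deficit at level $i$.

By \eqref{eq:sizes}, the deficit over all levels $i\le z$ is at most
\[
 \sum_{i\le z}\Big(2\ell_i+\frac m{s_i}\Big)\le\sum_{i\le z}\frac{5m}{k_i}\le\frac{10m}k.
\]
\end{enumerate}

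Adding the four bounds and using $m\ge k$, we get $|\Lambda|-|O\cap W|\le(\mu+13/k)m$. Since
$|\Lambda|+|O\cap W|=m$, it follows from \eqref{eq:params} that
\[
 |O\cap W|\ge\Big(q-\frac{13}{2k}\Big)m>\Big(p+\frac1{2k}\Big)m\ge p\lambda_z.
\]
Every window of $K$ of length $\lambda_z=(k_z+1)\ell_z$ contains a $z$-test, and only finitely
many such windows contain an excluded one. This proves (b).
\end{proof}

\subsection{Forced holes (Theorem~\ref{thm:holes})}
\label{app:holes}

\begin{proof}
Fix $K=\{x_1<x_2<\cdots\}\in\Reg$ and a pair $(m,r)$ satisfying \eqref{eq:threshold}. We claim
that every sample in $K$ has an extension in $K$ on which some window of length $m$, entirely
free at the end of the given sample, loses at least $m-r$ points. The theorem follows from this
claim. Apply it to each of the countably many admissible pairs infinitely often, and after each
application append the least point of $K$ not yet listed.

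Put $\pi=\Pr[\Bin(m,\frac12)\le r]$, and choose $\varepsilon>\beta$ with $\varepsilon m^2<\pi$.
In particular $\varepsilon<1$.

\medskip\noindent\textbf{The locks.}
Call the given sample $\sigma_{m+1}$. For $j=m,m-1,\dots,1$, let $X_j\in\Reg$ be the union of
the set $P_j$ from \eqref{eq:columns} with the entries of $\sigma_{j+1}$. Extend $\sigma_{j+1}$
within $X_j$ to a sample $\sigma_j$ that locks $X_j$ with parameter $\varepsilon$. Use (L1)
under (H1), and (L2) under (H2). Then $X_1\subseteq\dots\subseteq X_m=K$. The sample $\sigma_1$
lies in $X_1$ and extends all $m$ locks.

\medskip\noindent\textbf{The table.}
Choose a multiple $N_0$ of $m$ such that every $x_n$ with $n>N_0$ is free after $\sigma_1$. Then
$|\sigma_1|\le N_0$. For a large integer $T$, split $x_{N_0+1},\dots,x_{N_0+mT}$ into $T$
consecutive \emph{rows} of length $m$. \emph{Column $j$} consists of the $j$th point of each
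row. The language $X_j$ meets the table exactly in columns $1,\dots,j$.

The adversary continues in phases $j=1,\dots,m$. In phase $j$ it enumerates free points of
column $j$, in an order specified below, until a round ends with no such point left. Through the
end of phase $j$ the sample lies in $X_j$. An output made during phase $j$ is \emph{early} if it
lies in a column beyond $j$. Let $E_j$ count the early outputs of phase $j$. We show that
\begin{equation}\label{eq:early}
 E_j\le\varepsilon mT+2N_0.
\end{equation}

Under (H1), early outputs are errors for $X_j$, and the sample has length at most $N_0+mT$. So
(L1) gives \eqref{eq:early}.

Under (H2), let $t_j$ be the number of rounds in phases $1,\dots,j$. This is also the number of
lost points in the first $j$ columns. Those columns lie among the first $jT+N_0$ points of
$X_j$. Once $T$ exceeds the thresholds of all the locks, (L2) gives
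$2t_j\le(1+\varepsilon)(jT+N_0)$. The other $jT-t_j$ points of those columns were all output
during the same $t_j$ rounds. Hence $E_j\le t_j-(jT-t_j)\le\varepsilon jT+2N_0$, which gives
\eqref{eq:early}.

\medskip\noindent\textbf{The weighted race.}
A row becomes \emph{spoiled} when it receives an early output. For a row $W$, let $o_j(W)$ be
the number of outputs among its first $j$ points. This number is final at the end of phase $j$.
Define
\[
 f_j(y)=\Pr\big[y+\Bin(m-j,\tfrac12)\le r\big],\qquad
 \Psi_j=\sum_{W\text{ unspoiled after phase }j}f_j(o_j(W)).
\]
Then $\Psi_0=\pi T$, and $f_{j-1}(y)=\frac12\big(f_j(y)+f_j(y+1)\big)$.

At the start of phase $j$, give each unspoiled row the \emph{stake}
\[
 \Delta(W)=f_j(o_{j-1}(W))-f_j(o_{j-1}(W)+1)\ge0,
\]
and give each spoiled row stake $0$. In every round of the phase, the adversary enumerates a
free point of column $j$ whose row has the largest stake.

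A row that is unspoiled at the start of the phase has its $j$th point free. Its term changes by
$+\Delta(W)/2$ if that point is lost, and by $-\Delta(W)/2$ if it is output. Whenever the
generator takes a free point of column $j$, the adversary has taken one of at least the same
stake in the same round. These changes therefore have a nonnegative sum. Removing the rows
spoiled during the phase costs at most $E_j$, because $f_j\le1$. Thus
$\Psi_j\ge\Psi_{j-1}-E_j$, and \eqref{eq:early} yields
\[
 \Psi_m\ge(\pi-\varepsilon m^2)T-2mN_0>0
\]
for large $T$. Now $f_m(y)$ is $1$ for $y\le r$ and $0$ otherwise. So some row contains at most
$r$ outputs. No point of the table is free, so the other points of this row are lost. This
proves the claim.
\end{proof}

\end{document}
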